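# Cycle equivalence classes, Haar random projectors, and the exponential cost of realizing them in memristive circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent mean field theory of memristive networks replaces the cycle projector of a circuit by a Haar random projector of the same rank. We determine on how many collective variables an actual circuit can imitate such a projector, a collective variable being a block of devices that share one state and one source. Every rational $k\times k$ orthogonal projector is realized exactly, together with its nonlinear dynamics, by circuits whose cycle density is arbitrarily close to any prescribed value. Every real one is realized to any fixed accuracy with $\mathrm e^{O(k)}$ devices. Conversely, for a Haar random projector whose rank is a fixed fraction of $k$, a sufficiently small fixed error requires $\mathrm e^{ck}$ nodes with high probability, even with arbitrary resistances and blocks. The number of collective variables on which a circuit with $V$ nodes can be Haar random is therefore of order $\ln V$. Finally, exact realization of a generic projector of rank $r\geq3$ on $2r$ blocks requires genus at least $1+(r-3)2^{r-3}$.

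## I. Introduction

The wiring of a memristive circuit enters its equations of motion through a single matrix, the orthogonal projector $\Omega$ on the cycle space [2,3]. The equations remain meaningful for any orthogonal projector. It is thus tempting to forget the graph and work with an abstract projector, for which averages are easier.

Caravelli [1] made this the basis of a mean field theory. Circuits with $E$ edges and $L$ independent cycles have conjugate projectors, and they form a *cycle equivalence class*. The working assumption of [1] is that, for large $E$, an average over the class may be replaced by a Haar average over all conjugates. In the resulting theory the nonlinearity $\chi$ of a device is renormalized to $\chi L/E$, and planar circuits are distinguished by the bound $L/E\leq2/3$.

A class is a finite set, while the conjugates fill a Grassmannian, so literal agreement is too much to expect. A mean field theory, however, only has to describe collective variables. This leads to a quantitative question. If the devices are grouped into $k$ blocks, which $k\times k$ projectors can a circuit display on these blocks, and how large must it be to display a Haar random one?

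We find that all projectors occur, to any accuracy and arbitrarily near every cycle density (Theorems 1 and 2). The cycle density alone therefore puts no constraint on the projector that governs the blocks. The price is exponential in $k$, and Theorem 3 shows that this cannot be avoided. If $\ln V=o(k)$, the best circuit with $V$ nodes is asymptotically no closer to a typical Haar projector than a circuit designed without looking at it. Planarity gives a further obstruction, which we prove for exact realizations (Theorem 4).

The positive results concern specially wired circuits and say nothing about a uniformly random member of a class. The lower bounds hold for every member.

Section II introduces realizations and reviews the closest earlier work. Section III contains the constructions and Section IV the lower bounds. A standard random matrix estimate is left to the Appendix.

## II. Block realizations and cycle equivalence classes

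### A. Circuits and projector operators

A *network* is a finite oriented multigraph, loops allowed, with $V$ nodes, $E$ edges and no isolated node. As in [1], a *circuit* is a connected simple network with no node of degree one.

Let $B$ be the incidence matrix, so that $(B^{\mathsf T}\phi)_e=\phi(v)-\phi(u)$ for an edge $e$ from $u$ to $v$. Elements of $\ker B$ are *circulations*, and the vectors $B^{\mathsf T}\phi$ are *gradients*. These subspaces are orthogonal complements, with projectors $\Omega$ and $\Omega^\perp=\mathbb I-\Omega$. The *cycle density* is $L/E$, where $L=\operatorname{Tr}\Omega$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $P$ is an orthogonal projector on $\mathbb R^k$, with range $W$ and rank $r$.

Colour the edges with $k$ colours, each used $N$ times. The colour classes are the blocks. For $v\in\mathbb R^k$, let $\hat v\in\mathbb R^E$ take the value $v_j$ on the edges of colour $j$. Then $Uv=\hat v/\sqrt N$ is an isometry.

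**Definition 1.** A coloured network *$\epsilon$-realizes* $P$ if $\|\Omega U-UP\|\leq\epsilon$. If $\epsilon=0$, it realizes $P$ *exactly*.

For $w\in W$ and $a\in W^\perp$ we have $(\Omega U-UP)(w+a)=\Omega Ua-\Omega^\perp Uw$, and the two terms are orthogonal. The definition is therefore equivalent to

$$
\operatorname{dist}(\hat w,\text{circulations})\leq\epsilon\sqrt N,\qquad
\operatorname{dist}(\hat a,\text{gradients})\leq\epsilon\sqrt N \tag{1}
$$

for all unit vectors $w\in W$ and $a\in W^\perp$.

### B. Memristive dynamics of the blocks

The model of [1,3] is

$$
\frac{dx}{dt}=\frac1\beta(\mathbb I-\chi\Omega X)^{-1}\Omega s-\alpha x,\qquad X=\operatorname{diag}(x), \tag{2}
$$

with $x\in[0,1]^E$, $0\leq\chi<1$, $\alpha\geq0$ and $\beta>0$. The boundaries are hard: a component of the velocity pointing out of $[0,1]$ is set to zero. By the *$P$-model* we mean (2) on $[0,1]^k$ with $P$ in place of $\Omega$. Although Definition 1 is linear, it controls this nonlinear evolution.

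**Proposition 1.** *Let a network $\epsilon$-realize $P$. Let $\xi$ solve the $P$-model with source $s$, and let $x$ solve (2) with source $\hat s$. Let $J$ bound the absolute values of the entries of $\iota=(\mathbb I-\chi P\Xi)^{-1}Ps$ up to time $t$, where $\Xi=\operatorname{diag}(\xi)$. Then $d=|x-\hat\xi|/\sqrt E$ satisfies*

$$
d(t)\leq\left(d(0)+\frac{\epsilon\,|s|\,t}{\beta(1-\chi)^2\sqrt k}\right)\exp\left(\frac{\chi Jt}{\beta(1-\chi)}\right).
$$

*One can always take $J=|s|/(1-\chi)$. If $\epsilon=0$ and $x(0)=\hat\xi(0)$, then $x=\hat\xi$ at all times.*

*Proof.* Put $u=s+\chi\Xi\iota$. Then $\iota=Pu$ and $|\iota|\leq|u|\leq|s|/(1-\chi)$. The network current $i=(\mathbb I-\chi\Omega X)^{-1}\Omega\hat s$ satisfies $i=\Omega(\hat s+\chi Xi)$, so

$$
i-\hat\iota=(\Omega\hat u-\widehat{Pu})+\chi\Omega X(i-\hat\iota)+\chi\Omega\operatorname{diag}(x-\hat\xi)\,\hat\iota .
$$

Hence $(1-\chi)|i-\hat\iota|\leq\epsilon\sqrt N|u|+\chi J|x-\hat\xi|$. Neither the decay term nor the boundary rule can increase any $|x_e-\hat\xi_e|$. Thus $\dot d\leq|i-\hat\iota|/(\beta\sqrt E)$ almost everywhere, and Gronwall's inequality applies. ∎

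### C. Changing the cycle density

A realization can be moved to any cycle density at little cost.

**Proposition 2.** *Suppose that a network with $E_0$ edges $\epsilon$-realizes $P$. For every $\rho\in[0,1]$ and every integer $n\geq3$, some circuit with $E=2n^3E_0$ edges and $|L/E-\rho|\leq1/n$ also $\epsilon$-realizes $P$.*

*Proof.* Gluing two components at one node does not change $\Omega$. Each of our other operations replaces every edge by the same number of descendants, which inherit its colour and orientation. In each case, copying edge values to descendants takes circulations to circulations and gradients to gradients. The normalized copying map $T$ is then an isometry with $\Omega'T=T\Omega$ and $U'=TU$, so the error is unchanged.

First double every edge, glue the components together, and subdivide every edge into $n$ edges. This gives a circuit with

$$
E_1=2nE_0,\qquad (1-1/n)E_1+1\leq V_1\leq E_1 .
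$$

Choose a set $\mathcal S$ of $q=\min(\lfloor(1-\rho)E_1\rfloor,V_1-1)$ nodes. Replace each $v\in\mathcal S$ by $n^2$ copies $(v,i,l)$, and each other node by $n$ copies $(v,i)$. Replace an edge from $u$ to $v$ by $n^2$ edges indexed by $(i,l)$. The tail of such an edge is $(u,i,l)$ or $(u,i)$, and its head is $(v,i,l)$ or $(v,l)$, according to membership in $\mathcal S$.

Potentials pull back under this operation. Circulations are preserved because each copy of a node meets equally many descendants of each incident edge. The new graph is simple and has minimum degree at least two. Paths lift, so every component contains a copy of a fixed node outside $\mathcal S$. There are thus $n_c\leq n$ components. After gluing them,

$$
1-\frac LE=\frac{V-1}{E}=\frac q{E_1}+\frac{(V_1-q)n-n_c}{n^2E_1}.
$$

The first term lies in $[1-\rho-1/n,\,1-\rho]$ and the second in $[0,1/n]$. ∎

### D. Earlier results and their limitations

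Exact realizations have appeared in the theory of reaction networks. Let $b_v\in\mathbb Z^k$ count, colour by colour, the edges entering $v$ minus those leaving it. By (1), exactness means that every $b_v$ lies in $W^\perp$ and that the signed colour count of every cycle lies in $W$. These counts then span $W$, because $\hat w$ is a circulation with count $Nw$.

This is what Fehribach calls a uniform *Kirchhoff graph* for a matrix with kernel $W$ [4,7]. He conjectured that every rational matrix has a Kirchhoff graph [4]. Constructions are known for rank two and nullity two [5] and over finite fields [6]. Wang and Fehribach [7] enumerate small examples and ask how to predict the least $N$. Theorem 1 gives existence for all rational matrices, and we know of no earlier proof in that generality.

Our construction borrows the differentiation formula for box splines [8]. It also uses rational subtori, as do constructions of surfaces with prescribed tangent planes [9,10].

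On the negative side, the closest result is the localization of electrical flows. The entrywise absolute value of $\Omega^\perp$ has operator norm $O(\ln^2V)$ by Schild, Rao and Srivastava [11], and $O(\ln V)$, which is optimal, by Gurel-Gurevich, Nachmias and Sachdeva [12]. For a $k\times k$ projector the same norm is at most $\sqrt k$. Comparing the two can therefore give no more than $V\geq\mathrm e^{c\sqrt k}$. We obtain $\mathrm e^{ck}$ and a matching construction.

## III. Realizing an arbitrary projector

### A. Rounding a subspace to the lattice

Both constructions use edges from $y$ to $y+\mathbf e_j$ in $\mathbb Z^k$, which receive colour $j$. On such edges $\hat a$ is the gradient of the potential $\langle a,y\rangle$. The task is to choose multiplicities so that $\hat w$ satisfies Kirchhoff's current law for all $w\in W$.

Let $\psi(u)=\max(1-|u|,0)$. For $z\in\mathbb R^k$ and $y\in\mathbb Z^k$, define

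$$
p(z,y)=\prod_l\psi(z_l-y_l),\qquad
p_j(z,y)=\mathbf 1\{y_j=\lfloor z_j\rfloor\}\prod_{l\neq j}\psi(z_l-y_l).
$$

Each is a probability distribution in $y$. Under $p(z,\cdot)$ the coordinates $y_l$ are independent, with means $z_l$ and variances at most $1/4$. If $z_j\notin\mathbb Z$, direct differentiation gives

$$
\partial_{z_j}p(z,y)=p_j(z,y-\mathbf e_j)-p_j(z,y). \tag{3}
$$

Let $Z$ be a bounded random vector with a density on $W$, or $Z=0$ if $W=\{0\}$. Put

$$
\mu(y)=\mathbb E\,p(Z,y),\qquad \mu_j(y)=\mathbb E\,p_j(Z,y).
$$

These are finitely supported probability distributions.

For $w\in W$, send a current $w_j\mu_j(y)$ from $y$ to $y+\mathbf e_j$. The net inflow at $y$ is

$$
\kappa_w(y)=\sum_jw_j\big[\mu_j(y-\mathbf e_j)-\mu_j(y)\big]=\mathbb E\,\partial_wp(Z,y). \tag{4}
$$

Indeed, for each $j$, either $Z_j\notin\mathbb Z$ almost surely and (3) applies, or the $j$th coordinate vanishes on $W$ and $w_j=0$.

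### B. Exact realization

**Theorem 1.** *Let $P$ have rational entries. For every $\rho\in[0,1]$ and every integer $n\geq3$, some circuit with $|L/E-\rho|\leq1/n$ realizes $P$ exactly.*

*Proof.* The lattice $\Lambda=W\cap\mathbb Z^k$ has a basis $\lambda_1,\dots,\lambda_r$ spanning $W$. Take $Z=\sum_i\tau_i\lambda_i$, with $\tau$ uniform in $[0,1]^r$.

Each $\mu_j(y)$ is a finite sum of integrals of rational polynomials over rational polytopes, and is therefore rational. Choose $N$ so that all the numbers $N\mu_j(y)$ are integers. Place $N\mu_j(y)$ edges of colour $j$ from $y$ to $y+\mathbf e_j$. Identify nodes that differ by an element of $\Lambda$, and discard isolated nodes. The result is a finite network with $N$ edges of each colour.

For $a\in W^\perp$ the potential $\langle a,y\rangle$ is invariant under $\Lambda$, so $\hat a$ is a gradient. For $w\in W$, equation (4) shows that the net inflow of $\hat w$ at the node $y+\Lambda$ is

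$$
N\sum_{\lambda\in\Lambda}\mathbb E\,\partial_wp(Z-\lambda,y)
=\frac{N}{\operatorname{vol}(W/\Lambda)}\int_W\partial_wp(z,y)\,dz .
$$

The integral vanishes because $p(\cdot,y)$ is Lipschitz and compactly supported. Thus (1) holds with $\epsilon=0$, and Proposition 2 finishes the proof. ∎

As an illustration, let $W$ be spanned by $(1,2)$ and label nodes by $2y_1-y_2$. Before Proposition 2 is applied, the network has $N=8$:

- Colour 1 has edges $-2\to0$, $-1\to1$, $0\to2$, with multiplicities $2,4,2$.
- Colour 2 has edges $2\to1$, $1\to0$, $0\to-1$, $-1\to-2$, with multiplicities $1,3,3,1$.

The currents $(1,2)$ balance at every node, and the labels form a potential with increments $(2,-1)$.

By Proposition 1, every trajectory of every rational $P$-model is thus a trajectory of circuits of essentially any cycle density. Two blocks already suffice to separate the effective nonlinearity from $L/E$.

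**Corollary 1.** *For a dense set of $\gamma\in(0,1)$ and every $\rho\in[0,1]$, there are circuits with $L/E$ arbitrarily close to $\rho$ in which, for suitable sources and initial states, half of the devices remain at $0$ and the others obey*

$$
\frac{d\xi}{dt}=\frac{\gamma s_1}{\beta(1-\gamma\chi\xi)}-\alpha\xi
$$

*with hard boundaries. Here $s_1>0$ is arbitrary.*

*Proof.* Take $\gamma=1/(1+\tau^2)$ with $\tau>0$ rational, and $w=(\sqrt\gamma,-\sqrt{1-\gamma})$. Then $P=ww^{\mathsf T}$ is rational. For the source $(s_1,0)$ and $\xi_2=0$, the model current is $\iota=w\sqrt\gamma\,s_1/(1-\gamma\chi\xi_1)$. Its second entry is negative, so $\xi_2$ stays at $0$. Apply Theorem 1 and Proposition 1. ∎

### C. Approximate realization of exponential size

The size in Theorem 1 depends on the arithmetic of $W$. To remove this dependence we do not close $W$ into a torus. We spread $Z$ over a large region of $W$ and let the small excess current leak to a common ground.

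**Theorem 2.** *Let $P$ be any orthogonal projector on $\mathbb R^k$. For every $0<\epsilon\leq1$, $\rho\in[0,1]$ and integer $n\geq3$, there is a circuit that $\epsilon$-realizes $P$, with $|L/E-\rho|\leq1/n$ and*

$$
V\leq E\leq(nk)^3\,(120/\epsilon^2)^{k+1}.
$$

*Proof.* Let $R=\lceil25/\epsilon^2\rceil$. In an orthonormal basis of $W$, let the coordinates of $Z$ be independent, with density $R^{-1}\cos^2(\pi u/2R)$ on $[-R,R]$. This density has Fisher information $\pi^2/R^2$. By independence, the density $f$ of $Z$ satisfies $\int(\partial_wf)^2/f=\pi^2/R^2$ for every unit $w\in W$.

Integrating (4) by parts and using the Cauchy–Schwarz inequality,

$$
\kappa_w(y)^2\leq\mu(y)\int p(z,y)\frac{(\partial_wf)^2}{f}\,dz .
$$

In particular $\kappa_w$ vanishes wherever $\mu$ does. For unit vectors $w\in W$ and $a\in W^\perp$ we obtain

$$
\sum_{\mu(y)>0}\frac{\kappa_w(y)^2}{\mu(y)}\leq\frac{\pi^2}{R^2},\qquad
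\sum_y\mu(y)\langle a,y\rangle^2\leq\frac14 . \tag{5}
$$

The second inequality uses $\langle a,Z\rangle=0$ and the independence of the rounded coordinates.

*Nodes.* Let $\mathcal Y$ be the set of lattice points within $\ell^\infty$ distance $1$ of the support of $Z$, and let $K$ be its cardinality. On $\mathcal Y$ we have $\langle a,y\rangle^2\leq k$. The unit cubes centred at these points lie in a ball of radius $(R+3/2)\sqrt k$. The unit ball has volume at most $(2\pi\mathrm e/k)^{k/2}$, so

$$
K\leq\big(\sqrt{2\pi\mathrm e}\,(R+3/2)\big)^k\leq(120/\epsilon^2)^k .
$$

The nodes of the network are $\mathcal Y$ and one ground node.

*Edges.* Put $M=Rk^2K$. On the support of $\mu_j$ choose integers $M_j(y)\geq M\mu_j(y)$ with $\sum_yM_j(y)=M+K$. This is done by rounding up and then increasing one entry. Place $M_j(y)$ *lattice edges* of colour $j$ from $y$ to $y+\mathbf e_j$. Both endpoints belong to $\mathcal Y$.

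From each $y\in\mathcal Y$ place also $\ell(y)=\lfloor kK\mu(y)\rfloor+1$ *ground edges* of each colour, directed to the ground. Since $\sum_y\ell(y)\leq2k^2K$, all colours have the same size $N$, with $M\leq N\leq2M$. Moreover, for every unit $v\in\mathbb R^k$, the restriction of $\hat v$ to the ground edges has squared norm at most $2k^2K$.

*Gradients.* Give $y$ the potential $\langle a,y\rangle$ and the ground the potential $0$. The gradient equals $\hat a$ on lattice edges. By (5), its squared norm on ground edges is

$$
k\sum_y\ell(y)\langle a,y\rangle^2\leq k\Big(\frac{kK}4+kK\Big)=\frac54k^2K .
$$

Its distance from $\hat a$ is therefore at most $(\sqrt{5/4}+\sqrt2)\,k\sqrt K$.

*Circulations.* Send $Mw_j\mu_j(y)/M_j(y)$ through each lattice edge of colour $j$ leaving $y$. Send $M\kappa_w(y)/(k\ell(y))$ through each ground edge at $y$. By (4), the current law holds on $\mathcal Y$, and hence also at the ground.

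On lattice edges, the squared distance of this circulation from $\hat w$ is

$$
\sum_jw_j^2\sum_y\frac{(M_j(y)-M\mu_j(y))^2}{M_j(y)}\leq\sum_jw_j^2\sum_y\big(M_j(y)-M\mu_j(y)\big)=K .
$$

On ground edges, by (5), its squared norm is

$$
\sum_y\frac{M^2\kappa_w(y)^2}{k\ell(y)}\leq\frac{M^2}{k^2K}\cdot\frac{\pi^2}{R^2}=\pi^2k^2K .
$$

Its distance from $\hat w$ is therefore at most $(\sqrt{1+\pi^2}+\sqrt2)\,k\sqrt K$.

Both distances are below $5k\sqrt K=5\sqrt{M/R}\leq\epsilon\sqrt N$, which is (1). The network has $kN\leq2Rk^3K\leq52k^3K/\epsilon^2$ edges. Proposition 2 now gives the stated bound. ∎

## IV. Haar measure and lower bounds

### A. Heat flow representation of the cycle projector

In this subsection and the next we allow more freedom than the constructions used. The edges may have arbitrary conductances $c_e>0$. Then $\Omega^\perp$ is the projector on the range of $D^{\mathsf T}$, where $D=B\operatorname{diag}(\sqrt{c_e})$.

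Also, $U$ may be any $E\times k$ matrix whose columns are unit vectors with disjoint supports. We call such a matrix a *block isometry*. Blocks may thus have different sizes and arbitrary profiles, and some edges may belong to no block.

The next proposition writes $U^{\mathsf T}\Omega^\perp U$ as a superposition of rank-one terms with a small total $\ell^1$ cost. We credit the use of heat flow and entropy to the work on localization [12]. We give the argument in full because we need the individual rank-one terms. Their cost is known to exceed the entrywise norm by a factor of order $\sqrt k$ for some matrices [13], which explains why it can give a better lower bound.

**Proposition 3.** *For every network with $V$ nodes, all positive conductances and every block isometry $U$, there is a positive measure $\nu$ on $\mathbb R^k$ such that*

$$
U^{\mathsf T}\Omega^\perp U=\int zz^{\mathsf T}\,d\nu(z),\qquad\int\|z\|_1^2\,d\nu(z)\leq4k\ln V .
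$$

*Proof.* By gluing components we may assume that the network is connected. Define positive weights by

$$
\omega_e^2=\sum_jU_{ej}^2+\frac kE,\qquad \sigma_v=\frac1{4k}\sum_{e\ni v}\omega_e^2,
$$

with loops counted twice. Then $\sum_e\omega_e^2=2k$, so $\sigma$ is a probability vector. Each row of $U$ has at most one nonzero entry, so $\sum_j|U_{ej}|\leq\omega_e$.

Put $\Sigma=\operatorname{diag}(\sigma)$ and $A=\Sigma^{-1/2}D$. For a node $o$ and a time $t>0$, let

$$
h=h_{o,t}=\Sigma^{-1/2}\mathrm e^{-tAA^{\mathsf T}}\Sigma^{-1/2}\mathbf e_o,\qquad z_{o,t}=U^{\mathsf T}D^{\mathsf T}h_{o,t}.
$$

The singular value decomposition of $A$ gives $2\int_0^\infty A^{\mathsf T}\mathrm e^{-2tAA^{\mathsf T}}A\,dt=\Omega^\perp$. Consequently

$$
U^{\mathsf T}\Omega^\perp U=2\sum_o\sigma_o\int_0^\infty z_{o,t}z_{o,t}^{\mathsf T}\,dt .
$$

We take $\nu$ to be the image of the measure $2\sigma_o\,dt$ under $(o,t)\mapsto z_{o,t}$.

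The function $h$ solves the heat equation $\Sigma\dot h=-DD^{\mathsf T}h$ with initial value $\mathbf e_o/\sigma_o$. It is therefore positive for $t>0$, and $\sum_v\sigma_vh_v=1$. Its entropy $H(t)=\sum_v\sigma_vh_v\ln h_v$ is nonnegative, starts at $\ln(1/\sigma_o)$, and satisfies

$$
-\dot H=\sum_{e=(u,v)}c_e(h_u-h_v)(\ln h_u-\ln h_v).
$$

The logarithmic mean is at most the arithmetic mean, that is,

$$
(h_u-h_v)^2\leq\frac{h_u+h_v}2\,(h_u-h_v)(\ln h_u-\ln h_v).
$$

By the Cauchy–Schwarz inequality,

$$
\|z_{o,t}\|_1^2\leq\Big(\sum_e\omega_e\sqrt{c_e}\,|h_u-h_v|\Big)^2
\leq\Big(\sum_e\omega_e^2\frac{h_u+h_v}2\Big)(-\dot H)=-2k\dot H .
$$

Integrating in $t$ and summing over $o$, we find $\int\|z\|_1^2\,d\nu\leq4k\sum_o\sigma_o\ln(1/\sigma_o)\leq4k\ln V$. ∎

### B. The cost of a Haar random projector

Let $P=\mathscr O^{\mathsf T}P_0\mathscr O$, where $P_0$ is a fixed orthogonal projector of rank $r$ and $\mathscr O$ is Haar distributed in $\mathbb O(k)$. We measure the error by

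$$
\delta^2=\frac1k\|\Omega U-UP\|_F^2 .
$$

An $\epsilon$-realization has $\delta\leq\epsilon$, so a lower bound on $\delta$ is the stronger statement.

**Theorem 3.** *Let $P$ be Haar random of rank $r$, with $0<r<k$, and put $\theta=r/k$. With probability at least $1-1/k$, the following holds simultaneously for all networks, all positive conductances and all block isometries. If $V\geq2$ and $m=\lceil4\ln V\rceil\leq k/2$, then*

$$
\delta^2\geq\min(\theta,1-\theta)-32\sqrt{\frac mk\ln\frac{13k}m}. \tag{6}
$$

*Proof.* Put $Q=P-\theta\mathbb I$ and $\eta_m=4\sqrt{(m/k)\ln(13k/m)}$. By the Appendix, with probability at least $1-1/k$, every $2m\times2m$ principal submatrix of $Q$ has norm at most $\eta_m$, for all $1\leq m\leq k/2$. We work on this event, which does not depend on the network.

We use a decomposition familiar from sparse recovery [14]. Sort the coordinates of $z\in\mathbb R^k$ by decreasing modulus, and split $z=z^0+z^1+\cdots$ into consecutive groups of $m$ coordinates. For $i\geq1$ we have $|z^i|\leq\|z^{i-1}\|_1/\sqrt m$. Any two groups involve at most $2m$ coordinates, so

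$$
|z^{\mathsf T}Qz|\leq\eta_m\Big(\sum_i|z^i|\Big)^2\leq2\eta_m\Big(|z|^2+\frac{\|z\|_1^2}m\Big).
$$

Let $Y=U^{\mathsf T}\Omega^\perp U$ and $\bar y=\operatorname{Tr}Y/k\in[0,1]$. Integrating against the measure of Proposition 3 gives

$$
|\operatorname{Tr}(YQ)|\leq2\eta_m\Big(k+\frac{4k\ln V}m\Big)\leq4k\eta_m . \tag{7}
$$

Finally, $\Omega U-UP=\Omega U(\mathbb I-P)-\Omega^\perp UP$, and the two terms have orthogonal ranges. Hence

$$
k\delta^2=\operatorname{Tr}[(\mathbb I-Y)(\mathbb I-P)]+\operatorname{Tr}(YP). \tag{8}
$$

Since $\operatorname{Tr}Q=0$, this reads

$$
\delta^2=(1-\theta)(1-\bar y)+\theta\bar y+\frac2k\operatorname{Tr}(YQ).
$$

The first two terms sum to at least $\min(\theta,1-\theta)$, and (7) gives (6). ∎

The leading constant in (6) cannot be raised. Circuits with $O(k)$ nodes can have $\Omega U=0$ or $\Omega U=U$, by the construction of Theorem 1 for the projectors $0$ and $\mathbb I$. They give $\delta^2=\theta$ and $\delta^2=1-\theta$ for every $P$ of rank $r$.

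The obstruction is also visible in block averages. Equation (8) can be written as $k\delta^2=\operatorname{Tr}[(P-U^{\mathsf T}\Omega U)(2P-\mathbb I)]$, and $2P-\mathbb I$ is orthogonal. Therefore

$$
\frac1{\sqrt k}\|U^{\mathsf T}\Omega U-P\|_F\geq\delta^2 .
$$

In the setting of Proposition 1, $U^{\mathsf T}\Omega Us$ is the vector of block-averaged currents at $x=0$, while the $P$-model predicts $Ps$. A circuit with $\ln V=o(k)$ thus fails already at the level of its mean linear response.

**Corollary 2.** *Fix $\theta\in(0,1)$ and $0<\epsilon<\sqrt{\min(\theta,1-\theta)}$. There are constants $c,C>0$ such that, for all large $k$ and Haar random $P$ of rank $\lfloor\theta k\rfloor$, the least number $V_*$ of nodes in a circuit that $\epsilon$-realizes $P$ satisfies*

$$
\mathrm e^{ck}\leq V_*\leq\mathrm e^{Ck}
$$

*with probability at least $1-1/k$. The same bounds hold if the cycle density must lie within $1/k$ of any prescribed $\rho\in[0,1]$.*

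*Proof.* The upper bound is Theorem 2 with $n=k$. If $V<\mathrm e^{ck}$, then $m/k\leq4c+1/k$. For small $c$ and large $k$, the right side of (6) then exceeds $\epsilon^2$. ∎

### C. Planar circuits and genus

We return to Definition 1. Call $P$ *generic* if $k=2r$ and every nonzero vector in $W$ or $W^\perp$ has at least $r+1$ nonzero entries. This is an open dense condition, so rational generic projectors exist and Theorem 1 applies to them. The proof below is a corner count in the manner of Cauchy's rigidity lemma.

**Theorem 4.** *If every nonzero vector in $W$ or $W^\perp$ has at least four nonzero entries, then no planar circuit realizes $P$ exactly. If $P$ is generic of rank $r\geq3$, then every circuit realizing it exactly has genus, and hence crossing number, at least $1+(r-3)2^{r-3}$.*

*Proof.* Embed the circuit cellularly in an orientable surface of minimum genus $g$, with $F$ faces. Around each node, read the cyclic word of colours, with a sign recording whether the edge enters or leaves. Around each face, read the colours with a sign recording the direction of traversal. By Section II D, the signed colour counts lie in $W^\perp$ for nodes and in $W$ for faces.

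Give a pair of consecutive letters the weight $1/2$ if their colours differ, $1$ if they have the same colour and opposite signs, and $0$ otherwise. Each of the $2E$ corners supplies one pair to a node and one pair to a face, and these two weights sum to $1$. Indeed, for equal colours, the signs are opposite at the node exactly when they agree along the face. By Euler's formula,

$$
\sum_{\text{nodes and faces}}(\text{weight}-2)=2E-2V-2F=4g-4 . \tag{9}
$$

Every word has weight at least $2$. This is clear if it has four or more colour changes. Otherwise it consists of at most three monochromatic runs, and their colours are distinct. Its signed count then has at most three nonzero entries and must vanish, so every run contains both signs. This gives at least two sign changes within runs, also when there is a single cyclic run. Thus (9) implies $g\geq1$.

Now let $P$ be generic. The $2r$ coordinate hyperplanes are in general position in $W^\perp$. By Schläfli's formula they divide it into

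$$
2\sum_{i=0}^{r-1}\binom{2r-1}i=2^{2r-1}
$$

open cones, each with its own sign pattern.

Take $a$ in one of these cones, write $\hat a=B^{\mathsf T}\phi$, and let $v$ maximize $\phi$. An edge of colour $j$ can enter $v$ only if $a_j>0$, and can leave $v$ only if $a_j<0$. Hence $b_v\neq0$, and its signs agree with those of $a$ on its support. That support has at least $r+1$ elements, so a single node serves at most $2^{r-1}$ cones. It follows that at least $2^r$ nodes have $b_v\neq0$.

Each such node sees at least $r+1$ colours, and so has weight at least $(r+1)/2$. Equation (9) gives $4g-4\geq2^r(r-3)/2$, which is the claim. ∎

## V. Conclusions

The replacement of a circuit by a Haar random projector can be carried out on of order $\ln V$ collective variables, and on no more, at fixed small error and fixed rank fraction. Within that range it can be carried out near every cycle density. Applying Theorem 2 to each sample gives an ensemble of circuits whose block dynamics follows the Haar ensemble, with the error of Proposition 1.

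It also follows that a renormalization such as $\chi\to\chi L/E$ cannot be strengthened into a statement about all the circuits of a class. By Corollary 1, a dense set of renormalization factors occurs near every density. A mean field law must therefore use information on how the circuits are sampled or driven.

Two questions are left open. We have not determined the optimal dependence on $\epsilon$ of the exponent in Corollary 2. Also, Theorem 4 concerns exact realizations only, and we do not know whether sufficiently large planar circuits can approximate every projector.

## Appendix: Principal submatrices of a Haar projector

We use the following result of Marchal and Arbel [15]. A beta variable with parameters $b_1,b_2$ is sub-Gaussian with variance proxy at most $1/(4(b_1+b_2+1))$.

For a fixed unit vector $z$, the variable $z^{\mathsf T}Pz$ has the beta law with parameters $r/2$ and $(k-r)/2$, whose mean is $\theta$. Hence, for $u>0$,

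$$
\Pr\big(|z^{\mathsf T}Qz|>u\big)\leq2\mathrm e^{-ku^2}.
$$

The unit sphere of $\mathbb R^{2m}$ has a $1/4$-net with at most $9^{2m}$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on such a net. The probability that some $2m\times2m$ principal submatrix of $Q$ has norm above $\eta_m$ is thus at most

$$
2\binom k{2m}9^{2m}\mathrm e^{-k\eta_m^2/4}\leq2\Big(\frac{13k}m\Big)^{-2m}\leq\frac2{(13k)^2}.
$$

Here we used $\binom k{2m}\leq(\mathrm ek/2m)^{2m}$, the inequality $9\mathrm e/2<13$, and the fact that $m\ln(13k/m)$ increases on $[1,k/2]$. Summing over $m\leq k/2$ gives a total below $1/k$.
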